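# A Simpler Consistency Proof for Active Search in Intensionally Specified Structured Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the consistency theorem of Oglic, Garnett, and Gärtner (2017), which states that the importance-weighted loss of an active search process converges uniformly over a compact parameter set. The original proof combines a Taylor expansion, a covering number estimate, a union bound, and Azuma's inequality. We prove the theorem by evaluating a single product of expectation one at a random parameter vector. The argument invokes no concentration inequality and constructs no cover. It recovers the original sample size bound, including its leading constant. A short variant removes the factor $\ln\frac1\varepsilon$ from that bound.

## 1 Introduction

We consider a learner that fits a conditional model to labeled structures and then uses the model to choose the next structure to be labeled. Oglic, Garnett, and Gärtner (2017) proposed such a process for *de novo* design. Their main result, Theorem 2 of that paper, says that the importance-weighted empirical loss approximates the expected loss uniformly over a $d$-dimensional parameter set. Accuracy $\varepsilon$ and confidence $1-\delta$ are reached after a number of queries of order $\varepsilon^{-2}\big(d\ln\frac1\varepsilon+\ln\frac1\delta\big)$. The queries are dependent, and the model may be misspecified.

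Results of this kind are usually proved in two stages. A martingale inequality controls the error at a fixed parameter, and a finite cover transfers this control to all parameters. Each stage rests on a theorem with a proof of its own.

We replace both stages with one computation. We draw a parameter and a sign at random and form a positive product whose expectation is exactly one. If the error is large at some parameter, then it is large on a shrunken copy of the parameter region around that point, and there the product is exponentially large. Hence, large errors are rare. The devices involved come from the literature on betting and portfolio selection, notably Ville (1939) and Blum and Kalai (1999). Our contribution is to combine them into a direct proof of this theorem.

Section 2 recalls the process and Section 3 states the results. Section 4 compares the argument with earlier ones, and Appendix A contains the complete proofs.

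## 2 Algorithm

Let $\mathcal X$ be a space of structures, $\mathcal Y$ a space of labels with a base measure, and $y^*\in\mathcal Y$ the target label. A sufficient statistic $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$ defines the conditional exponential family

$$p(y\mid x,\theta)=\exp\big(\langle\phi(x,y),\theta\rangle-A(\theta\mid x)\big),\qquad A(\theta\mid x)=\ln\int_{\mathcal Y}\exp\langle\phi(x,y),\theta\rangle .$$

We write $\ell(x,y,\theta)=-\ln p(y\mid x,\theta)$. The proposal generator has stationary distribution $p_0(x)$, the oracle has label distribution $p_0(y\mid x)$, and $p_0(x,y)=p_0(x)\,p_0(y\mid x)$.

In round $i$, the history $\mathcal D_{i-1}$ determines a vector $\theta_i$ in the parameter set $\Theta$. The algorithm then draws

$$x_i\sim\frac{p(y^*\mid x,\theta_i)\,p_0(x)}{z_i},\qquad y_i\sim p_0(y\mid x_i),\qquad\text{where } z_i=\int_{\mathcal X}p(y^*\mid x,\theta_i)\,p_0(x).\tag{1}$$

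The first draw is implemented with a Metropolis–Hastings chain and, as in the original analysis, is taken to be exact. With the importance weights $w_i=z_i/p(y^*\mid x_i,\theta_i)$, the expected and empirical losses are

$$L(\theta)=\int_{\mathcal X\times\mathcal Y}\ell(x,y,\theta)\,p_0(x,y),\qquad L(\theta\mid\mathcal D_t)=\frac1t\sum_{i=1}^t w_i\,\ell(x_i,y_i,\theta).$$

The next parameter vector is fitted by weighted maximum likelihood. This update rule matters only in Corollary 2.

**Remark 1.** The original paper denotes the normalizer $z_i$ by $p_0(y^*)$, both in the sampling distribution and in the empirical loss. It should not be read as the oracle's marginal probability of $y^*$. For example, with two labels, $\phi\equiv0$, and an oracle marginal of $1/4$, that reading would give $L(\theta\mid\mathcal D_t)=L(\theta)/2$ for every $t$.

## 3 Theoretical analysis

In this section, we first state the uniform convergence theorem with explicit constants and deduce the convergence of the estimators. We then give a bound without the logarithmic factor.

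### 3.1 Consistency

We keep the standing assumptions of Oglic, Garnett, and Gärtner (2017, Section 3.2). The set $\Theta\subset\mathbb R^d$ is compact, and there are $R,r>0$ with $\|\theta\|\le R$ on $\Theta$ and $\|\phi(x,y)\|\le r$ on $\mathcal X\times\mathcal Y$. We do not assume that $\Theta$ is convex. Since $\phi$ is bounded and $A$ is finite, the base measure on $\mathcal Y$ has total mass $0<m<\infty$. Set

$$W=e^{4Rr},\qquad b=2W\big(|\ln m|+2Rr\big),\qquad c=8RrW.\tag{2}$$

The original proof expresses its constants through a lower bound $p_{\min}>0$ on $p(y\mid x,\theta)$ over $\mathcal X\times\mathcal Y\times\Theta$. For a finite set of at least two labels with the counting measure, all our results also hold with

$$W=\frac1{p_{\min}},\qquad b=W\ln\frac1{p_{\min}},\qquad c=8RrW.\tag{3}$$

**Theorem 1.** *For all $\varepsilon>0$ and $t\ge1$,*

$$P\Big(\sup_{\theta\in\Theta}|L(\theta)-L(\theta\mid\mathcal D_t)|>\varepsilon\Big)\le2\Big(1+\frac{4c}{\varepsilon}\Big)^d\exp\Big(-\frac{t\varepsilon^2}{8b^2}\Big).\tag{4}$$

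*In particular, for all $0<\varepsilon,\delta<1$, the supremum is at most $\varepsilon$ with probability at least $1-\delta$ whenever*

$$t\ge N(\varepsilon,\delta)=\Big\lceil\frac{8b^2}{\varepsilon^2}\Big(d\ln\Big(1+\frac{4c}{\varepsilon}\Big)+\ln\frac2\delta\Big)\Big\rceil .$$

This is Theorem 2 of the original paper with an explicit threshold. For fixed $b$ and $c$ and for $\varepsilon\le1/2$, the threshold is bounded above and below by constant multiples of $\varepsilon^{-2}\big(d\ln\frac1\varepsilon+\ln\frac1\delta\big)$. It therefore meets both the $\Omega$-notation of the original statement and the upper bound intended by it. With the constants in Eq. (3), the exponent in Eq. (4) is $-t\varepsilon^2p_{\min}^2/\big(8(\ln p_{\min})^2\big)$, exactly as in the original proof. The support and integrability conditions of the original statement hold automatically, because $\ell$ is bounded.

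The convergence of the estimators follows. It holds both for the weights $w_i$ and for the unnormalized weights used in the original pseudo-code.

**Corollary 2.** *Suppose that $L$ has a unique minimizer $\theta^*$ in $\Theta$. Let $\tilde w_i=w_i$ for all $i$, or let $\tilde w_i=1/p(y^*\mid x_i,\theta_i)$ for all $i$. If $0\le\lambda_t\to0$ and*

$$\theta_{t+1}\in\arg\min_{\theta\in\Theta}\ \frac1t\sum_{i=1}^t\tilde w_i\,\ell(x_i,y_i,\theta)+\lambda_t\|\theta\|^2,\tag{5}$$

*then $\theta_t\to\theta^*$ almost surely, and hence in probability.*

The proof of the original Corollary 3 concerns the case $\tilde w_i=w_i$ and $\lambda_t=0$, in which the constraint $\theta\in\Theta$ provides the regularization. We make no claim for a fixed positive penalty.

### 3.2 Sample size analysis

The factor $\ln\frac1\varepsilon$ in Theorem 1 is the cost of shrinking the parameter region by a ratio of order $\varepsilon$. Averaging over all ratios $s\in(0,1]$ replaces it with $\int_0^1\ln\frac1s\,ds=1$. This gives the following supplement, on which Theorem 1 does not depend.

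**Proposition 3.** *For all $t\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\sup_{\theta\in\Theta}|L(\theta)-L(\theta\mid\mathcal D_t)|\le2\sqrt{\frac{(b^2+c^2)\big(d+\ln\frac2\delta\big)}{t}} .\tag{6}$$

Thus, $O\big(\varepsilon^{-2}(d+\ln\frac1\delta)\big)$ queries suffice.

## 4 Discussion

The proof of Oglic, Garnett, and Gärtner (2017) starts from the conditional unbiasedness of importance weighting, following Beygelzimer, Dasgupta, and Langford (2009), and so does ours. Their Taylor expansion can be replaced by a Lipschitz estimate. The result is the textbook covering argument, which is the simplest earlier route to the theorem that we know.

That argument and ours share the elementary facts collected in Lemma A.1. From there, the covering argument needs a bound on the moment generating function of a bounded variable, and a Chernoff argument to obtain the inequality of Azuma (1967). It also needs a maximal separated set, a packing estimate for its size, and a union bound over its points. Our argument needs the inequality $\ln(1+v)\ge v-v^2$, the scaling of volume under dilation, and one expectation. No finite set of parameters is constructed, and no tail bound at a fixed parameter is proved.

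Uniform convergence under adaptive sampling is also known in more general settings. Delyon and Portier (2018) prove an almost sure version for adaptive importance sampling, without a sample size bound. Van de Geer (2000, Chapter 8) and Bibaut et al. (2021) give maximal inequalities based on bracketing and chaining. These apply to far larger function classes and also yield rates without the logarithmic factor. The interest of Proposition 3 thus lies in its short proof rather than in its rate.

Closest to our argument in technique are two works on PAC-Bayes bounds. Jang et al. (2023) average betting products over a prior on the parameters, for independent data, and relax them with the same logarithmic inequality. Such products go back to Ville (1939); see also Shafer and Vovk (2001). Lee, Yun, and Jun (2024) combine a uniform prior, a shrunken copy of a convex parameter set, and a Lipschitz estimate. They apply these to the likelihood ratio of a well-specified model and obtain confidence sets for its true parameter. The shrunken copy was used earlier by Blum and Kalai (1999) to analyze the universal portfolio of Cover (1991). The rate in Theorem 1 could also be derived by inserting this construction into a PAC-Bayes inequality for martingales (Seldin et al. 2012). Our proof shows that neither such an inequality nor the change of measure behind it is needed.

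The proof of Proposition 3 borrows from two further sources. Averaging along segments is the classical proof of Morrey's inequality (Evans 2010, Section 5.6), and bounding a random function by an exponential integral is in the spirit of Garsia, Rodemich, and Rumsey (1970). The hyperbolic cosine estimate for vector martingales is also known (see Pinelis 1994), and we include its proof.

## A Proofs

Let $K$ be the convex hull of $\Theta$. It is compact and lies in the ball of radius $R$ about the origin. Let $\mu$ be the uniform distribution on $K$, with volume measured in the affine hull of $K$. For $\theta\in K$ and $0<s\le1$, the shrunken copy $(1-s)\theta+sK$ is contained in $K$ and lies within distance $2Rs$ of $\theta$. Its measure is

$$\mu\big((1-s)\theta+sK\big)=s^{\dim K}\ge s^d.\tag{7}$$

We write

$$\xi_i(\theta)=w_i\,\ell(x_i,y_i,\theta)-L(\theta),\qquad\Delta(\theta)=\frac1t\sum_{i=1}^t\xi_i(\theta)=L(\theta\mid\mathcal D_t)-L(\theta).$$

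These functions are continuous in $\theta$ by the next lemma, so their suprema are measurable.

**Lemma A.1.** *For all $i\ge1$ and $\theta,\theta'\in K$,*

$$\text{(i) }\ \mathbb E[\xi_i(\theta)\mid\mathcal D_{i-1}]=0,\qquad\text{(ii) }\ |\xi_i(\theta)|\le b,\qquad\text{(iii) }\ |\xi_i(\theta)-\xi_i(\theta')|\le\frac{c}{2R}\|\theta-\theta'\|.$$

*Proof.* The weight $w_i$ cancels the factor $p(y^*\mid x,\theta_i)/z_i$ in Eq. (1). Hence, for every bounded measurable $f$,

$$\mathbb E[w_if(x_i,y_i)\mid\mathcal D_{i-1}]=\int_{\mathcal X\times\mathcal Y}f(x,y)\,p_0(x,y).\tag{8}$$

Moving the parameter by a distance $\rho$ changes each inner product $\langle\phi(x,y),\theta\rangle$ by at most $r\rho$, and therefore changes $A(\theta\mid x)$ by at most $r\rho$. Thus, $\ell$ is $2r$-Lipschitz in $\theta$ on $\mathbb R^d$. Since $\ell(x,y,0)=\ln m$, we have $|\ell-\ln m|\le2Rr$ on $K$, and Eq. (8) gives (i).

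The same bound places $p(y^*\mid x,\theta_i)$ and its average $z_i$ in $[e^{-2Rr}/m,\ e^{2Rr}/m]$, so $0<w_i\le W$. Consequently, $|\xi_i|\le(W+1)(|\ln m|+2Rr)\le b$ on $K$, and $\xi_i$ has Lipschitz constant at most $2r(W+1)\le c/(2R)$.

For the constants in Eq. (3), we have $z_i\le1$, so again $w_i\le W$ and (iii) follows. The bounds $0\le\ell\le\ln(1/p_{\min})$ extend from $\Theta$ to $K$ because $\ell$ is nonnegative and convex in $\theta$. Both terms of $\xi_i$ then lie in $[0,b]$, which gives (ii). □

**Theorem 1.** *For all $\varepsilon>0$ and $t\ge1$, the event $\mathcal B=\{\sup_{\theta\in\Theta}|\Delta(\theta)|>\varepsilon\}$ satisfies $P(\mathcal B)\le2(1+4c/\varepsilon)^d\,e^{-t\varepsilon^2/(8b^2)}$. In particular, $P(\mathcal B)\le\delta$ for $t\ge N(\varepsilon,\delta)$.*

*Proof.* We may assume $\varepsilon<b$, since otherwise $\mathcal B$ is empty by (ii). Put $\gamma=\varepsilon/(4b^2)$ and $s=\varepsilon/(\varepsilon+4c)$. Draw $u\sim\mu$ and a uniform sign $\sigma\in\{-1,1\}$, independently of each other and of the data, and let

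$$M=\prod_{i=1}^t\big(1+\sigma\gamma\,\xi_i(u)\big).$$

By (ii), $|\gamma\xi_i(u)|\le1/4$, so $M$ is positive. By (i), the $i$th factor has conditional mean one given $u$, $\sigma$, and $\mathcal D_{i-1}$. Hence, $\mathbb E[M]=1$.

Now fix data for which $\mathcal B$ occurs, and take $\theta\in\Theta$ with $|\Delta(\theta)|>\varepsilon$. By Eq. (7), with probability at least $s^d/2$ over $(u,\sigma)$, the point $u$ lies in $(1-s)\theta+sK$ and $\sigma$ is the sign of $\Delta(\theta)$. In that case, (iii) gives $\sigma\Delta(u)\ge\varepsilon-cs\ge3\varepsilon/4$.

For $|v|\le1/2$ we have $\ln(1+v)\ge v-v^2$, because the difference vanishes at zero and its derivative $v(1+2v)/(1+v)$ has the sign of $v$ for $v>-1/2$. For the pairs $(u,\sigma)$ above, it follows that

$$\ln M\ge t\gamma\,\sigma\Delta(u)-t\gamma^2b^2\ge\frac{3t\varepsilon^2}{16b^2}-\frac{t\varepsilon^2}{16b^2}=\frac{t\varepsilon^2}{8b^2}.$$

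Averaging first over $(u,\sigma)$ and then over the data, we obtain

$$1=\mathbb E[M]\ge P(\mathcal B)\cdot\frac{s^d}{2}\cdot\exp\Big(\frac{t\varepsilon^2}{8b^2}\Big).$$

As $1/s=1+4c/\varepsilon$, this is the claimed bound. It is at most $\delta$ when $t\ge N(\varepsilon,\delta)$. □

This completes the proof of the main theorem. It remains to prove the corollary and the supplementary proposition.

**Corollary 2.** *If $\theta^*$ is the unique minimizer of $L$ in $\Theta$ and $0\le\lambda_t\to0$, then the estimators in Eq. (5) converge to $\theta^*$ almost surely, for either choice of weights.*

*Proof.* Write $\tilde w_i=a_iw_i$, where $a_i=1$ or $a_i=1/z_i$. In both cases, $a_i$ is determined by $\mathcal D_{i-1}$ and lies in a fixed interval $[a_-,a_+]\subset(0,\infty)$. The functions $a_i\xi_i/a_+$ therefore satisfy (i)–(iii), which are the only properties used in the proof of Theorem 1. The bound of that theorem is summable in $t$ for every $\varepsilon>0$. By the Borel–Cantelli lemma,

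$$G_t=\sup_{\theta\in\Theta}\Big|\frac1t\sum_{i=1}^ta_i\xi_i(\theta)\Big|\to0\quad\text{almost surely.}$$

The objective in Eq. (5) equals $\big(\frac1t\sum_ia_i\big)L(\theta)+\frac1t\sum_ia_i\xi_i(\theta)+\lambda_t\|\theta\|^2$. Comparing its values at $\theta_{t+1}$ and $\theta^*$ gives

$$0\le a_-\big(L(\theta_{t+1})-L(\theta^*)\big)\le2G_t+\lambda_tR^2\to0 .$$

Since $L$ is continuous, every limit point of $\{\theta_t\}$ minimizes $L$ and thus equals $\theta^*$. The claim follows from the compactness of $\Theta$. □

**Proposition 3.** *Let $\kappa=\sqrt{b^2+c^2}$ and $D=d+\ln\frac2\delta$. With probability at least $1-\delta$, we have $\sup_{\theta\in\Theta}|\Delta(\theta)|\le2\kappa\sqrt{D/t}$.*

*Proof.* The gradient $\nabla\ell=\mathbb E_{y'\sim p(\cdot\mid x,\theta)}[\phi(x,y')]-\phi(x,y)$ is continuous in $\theta$ and has norm at most $2r$. We may therefore differentiate $L$ under the integral, and $\|\nabla\xi_i\|\le2r(W+1)\le c/(2R)$. For $\theta\in K$, the vectors

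$$h_i(\theta)=\big(\xi_i(\theta),\,2R\,\nabla\xi_i(\theta)\big)\in\mathbb R^{d+1}$$

have norm at most $\kappa$ and, by Eq. (8), conditional mean zero. For $\gamma>0$, put $H=\sum_{i=1}^th_i$ and $V=\int_Ke^{\gamma\|H(u)\|}\,d\mu(u)$.

We first bound $\mathbb E[V]$. Let $v$ be a fixed vector and $h$ a random vector with mean zero and $\|h\|\le a$. Then $\|v+h\|^2\le Q$, where $Q=\|v\|^2+2\langle v,h\rangle+a^2$. The variable $Q$ lies between $(\|v\|-a)^2$ and $(\|v\|+a)^2$, and its mean is the midpoint of this interval. The function $\cosh\sqrt q=\sum_{k\ge0}q^k/(2k)!$ is increasing and convex for $q\ge0$. Bounding it by its chord, we get

$$\mathbb E\cosh\|v+h\|\le\tfrac12\cosh(\|v\|-a)+\tfrac12\cosh(\|v\|+a)=\cosh\|v\|\,\cosh a .$$

Applying this conditionally in each round yields $\mathbb E\cosh(\gamma\|H(u)\|)\le(\cosh\gamma\kappa)^t\le e^{t\gamma^2\kappa^2/2}$ for each $u\in K$. Hence, $\mathbb E[V]\le2e^{t\gamma^2\kappa^2/2}$. By Markov's inequality, with probability at least $1-\delta$,

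$$\ln V\le\ln\frac2\delta+\frac{t\gamma^2\kappa^2}{2}.\tag{9}$$

Next, we bound $\Delta$ in terms of $V$ for fixed data. For $\theta,u\in K$, let $u_s=(1-s)\theta+su$. Integrating the derivative of $s\mapsto(1-s)\Delta(u_s)$ over $[0,1]$ gives

$$\Delta(\theta)=\int_0^1\Big(\Delta(u_s)-(1-s)\big\langle\nabla\Delta(u_s),u-\theta\big\rangle\Big)\,ds .$$

Since $\|u-\theta\|\le2R$, the Cauchy–Schwarz inequality yields $t|\Delta(\theta)|\le\sqrt2\int_0^1\|H(u_s)\|\,ds$. We average this inequality over $u\sim\mu$. By Eq. (7), the point $u_s$ has density at most $s^{-d}$ with respect to $\mu$, so Jensen's inequality gives $\gamma\int_K\|H(u_s)\|\,d\mu(u)\le\ln(s^{-d}V)$. Therefore, for all $\theta\in K$,

$$\gamma t\,|\Delta(\theta)|\le\sqrt2\int_0^1\ln\big(s^{-d}V\big)\,ds=\sqrt2\,(d+\ln V).$$

On the event in Eq. (9), the choice $\gamma=\sqrt{2D/t}\,/\kappa$ gives $d+\ln V\le2D$, and hence $\sup_{\theta\in K}|\Delta(\theta)|\le2\kappa\sqrt{D/t}$. □
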